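\documentclass{article}

\usepackage{amsmath, amssymb, amsthm, fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\DET}{\mathrm{DET}}
\newcommand{\CLK}{\mathrm{CLK}}
\newcommand{\RES}{\mathrm{RES}}

\title{Ex-Post Clock Auctions with Correlated Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
    We study clock auctions for one item when private values are arbitrarily correlated on finite value sets. Let $\alpha$ be the fraction of the optimal dominant-strategy, ex-post individually rational revenue that clock auctions can guarantee with unlimited computation. We show that running the English auction until $k$ bidders are left, and optimizing only from there, guarantees $(1-1/k)\alpha$. This takes polynomial time for fixed $k$.
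    We also show that $\alpha \le e/(e+1)$, even against deterministic mechanisms. This constant is exact in the limit of thick markets, where many bidders are close to the third highest value. In general we only locate $\alpha$ between $0.622$ and $0.732$.
    Finally, a randomized clock that uses the prior only for its last price guarantees $9/16$, where the English clock guarantees $1/2$.
\end{abstract}

One item is sold to $n$ bidders. Bidder $i$ has a private value $v_i$ in a finite set $V_i \subset (0,\infty)$. The profile $v$ is drawn from an arbitrary prior $F$ on $\prod_i V_i$, and $v_{(j)}$ denotes its $j$th highest entry. A \emph{mechanism} is a map $x: \prod_i V_i \to [0,1]^n$ with $\sum_i x_i \le 1$ and with each $x_i$ non-decreasing in $v_i$. We read $x_i(\cdot, v_{-i})$ as the distribution function of a random threshold $t_i \in V_i \cup \{\infty\}$, and bidder $i$ pays
\begin{align}
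\label{eqn:pay}
    p_i(v) := \E\left[t_i \mathbf{1}_{t_i \le v_i}\right] \le v_i x_i(v).
\end{align}
These are the largest payments that make $x$ dominant-strategy incentive compatible and ex-post individually rational~\cite{Mye81}. Let $\OPT(F)$ be the highest expected revenue of a mechanism, and $\DET(F)$ that of a deterministic one.

A \emph{clock auction} keeps a personal \emph{level} for each bidder, initially $\min V_i$. To \emph{raise} an active bidder is to ask whether his value exceeds his level. If it does, the level moves to the next element of $V_i$. Otherwise he exits for good, and his value is known. The auctioneer raises bidders adaptively, and she may end the auction by selling to an active bidder at his level. Raising a bidder \emph{to} $P$ means raising him until he exits or his level is at least $P$. An offer at price $P$ is a raise to $P$ followed by a sale. Let $\CLK(F)$ be the highest expected revenue of a clock auction. Randomizing over clock auctions cannot exceed it.

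The auctioneer loses nothing by postponing the sale until one bidder, the \emph{survivor}, is left. What follows is a single offer, and the best offer is the monopoly price for her posterior. So $\CLK(F)$ is attained by an \emph{ex-post clock auction}: an elimination rule followed by a monopoly price. The simplest elimination rule is the \emph{English rule}, which raises the active bidder with the lexicographically smallest pair (level, index). Under this rule bidders exit in increasing order of (value, index), and no active level is below the value of an exited bidder.

Sornwanee~\cite{Sor26b} proposed the English clock with an ex-post optimal price as an auction that is ex-post incentive compatible for both sides, and showed that it guarantees about $0.682$ of the optimal revenue for i.i.d.\ values. We ask what such two-sided incentive compatibility costs when neither the elimination rule nor the prior is restricted. Section~\ref{sec:protocols} shows that the cost is measured by
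\begin{align*}
    \alpha := \inf_F \frac{\CLK(F)}{\OPT(F)}
    \qquad\text{and}\qquad
    \alpha_{\mathrm{det}} := \inf_F \frac{\CLK(F)}{\DET(F)},
\end{align*}
where the infima range over all $n$, all finite value sets and all priors.

For $k \ge 2$, the \emph{$k$-lookahead clock auction} follows the English rule until at most $k$ bidders are active, and then runs the best clock auction for the posterior. Let $\CLK_k(F)$ be its revenue. We prove three results.
\begin{enumerate}
    \item The $k$-lookahead clock auction guarantees $(1-1/k)\alpha$, and it runs in polynomial time for fixed $k$ (Theorem~\ref{thm:lookahead}). Thus unlimited computation does not improve the worst-case ratio that clock auctions can approach.
    \item No clock auction guarantees more than $e/(e+1)$, even of the best deterministic revenue. This is exact in the limit of thick markets (Theorem~\ref{thm:bounds}).\footnote{Ronen and Saberi~\cite{RS02} proved an upper bound of $3/4$ for deterministic ascending auctions that run in polynomial time. Our bound needs no restriction on computation. The sealed-bid $k$-lookahead auction runs the optimal mechanism on the $k$ highest bidders~\cite{Ron01, DFK11}. Chen, Hu, Lu and Wang~\cite{CHLW11} showed that it guarantees $1/(1+e^{-(1-1/k)})$, and Dobzinski and Uziely~\cite{DU18} showed that the limit $e/(e+1)$ is tight for that auction. Their instance is easy for a clock auction, which can keep the known weak bidder in reserve. Section~\ref{sec:crowds} removes this option.}
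    \item An elimination rule that does not depend on the prior, followed by the monopoly price, guarantees $9/16$ (Theorem~\ref{thm:priorfree}).\footnote{With the English rule this format is the lookahead auction of Ronen~\cite{Ron01}, whose guarantee is exactly $1/2$. Feldman, Gravin, Tang and Wald~\cite{FGTW22} showed that letting the common clock jump gives $4/7$ for independent values, but still only $1/2$ for correlated ones.}
\end{enumerate}
We identify an auction that approaches $\alpha$, but we do not determine the value of $\alpha$.

\section{Ex-Post Protocols}
\label{sec:protocols}

    A \emph{state} of a clock auction lists the levels and the active bidders. Its \emph{box} is the set of profiles consistent with it: an active bidder has any value at or above his level, and an exited bidder has his known value. Given a deterministic mechanism, call an active bidder \emph{safe} if he wins at no profile of the box in which his value equals his level.

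    \begin{lemma}
        [Safe Raises]
    \label{lem:safe}
        Suppose that, for a deterministic mechanism, every state with at least two active bidders has a safe bidder. Then, starting from any state, a clock auction collects at least $\sum_{i \text{ active}} p_i(v)$ at every $v$ in the box.
    \end{lemma}
    \begin{proof}
        Always raise a safe bidder. If the winner of the mechanism is active at the start, he never exits. Offer the survivor the larger of his level and his threshold, which is determined by the values of the others.
    \end{proof}

    A \emph{protocol} is a finite tree in which each internal node partitions the remaining possible values of one bidder and asks which part contains his value. Each leaf makes at most one take-it-or-leave-it offer, and an indifferent bidder accepts. We call the protocol \emph{ex-post} if both of the following hold:
    \begin{enumerate}
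        \item at no profile can a bidder gain by answering as another value would;
        \item every offered price is a monopoly price for the posterior, at that leaf, of the bidder who receives it.\footnote{The auctioneer remains committed to her questions and to her choice of buyer. The very credible auctions of~\cite{Sor26a} also let her choose the buyer ex post. Our positive results do not claim that stronger property.}
    \end{enumerate}
    Instead of offers, the leaves may carry the outcomes of a deterministic mechanism. The protocol is then \emph{obviously strategyproof}~\cite{Li17} if, whenever a node separates two values of a bidder, each value weakly prefers its own worst outcome below that node to the best outcome of the other value.

    \begin{proposition}
        [Characterization of Ex-Post Revenue]
    \label{prop:char}
        If $F$ has full support, the highest revenue of an ex-post protocol is $\CLK(F)$. For every $F$, the highest revenue of an obviously strategyproof deterministic mechanism with payments~\eqref{eqn:pay} is also $\CLK(F)$.\footnote{These are finite versions of known arguments. Milgrom and Segal~\cite{MS20} tie clock auctions to the privacy of winners, and Li~\cite{Li17} ties them to obvious strategyproofness. The added observation is that an ex-post optimal price forces such privacy.}
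    \end{proposition}
    \begin{proof}
        In an ex-post clock auction, the price offered to the survivor is determined by the other values and is at least his level. So the auction is an ex-post protocol. Clock auctions are obviously strategyproof: truthful answers never yield less than $0$, while exiting early or staying late never yields more than $0$. It remains to prove the upper bounds.

        Take an ex-post protocol. Fix $v_{-i}$, and consider the leaves that are reached for some $v_i$ and make an offer to $i$. A monopoly price $P$ lies in the support of the posterior. So $(P, v_{-i})$ reaches the leaf that offers $P$, and bidder $i$ gets utility $0$ there. Distinct leaves therefore have distinct prices. If there were two, the value equal to the higher price would gain by imitation. Hence there is at most one such leaf, and every value at or above its price must reach it. The protocol thus implements a deterministic mechanism with payments~\eqref{eqn:pay}, and all winning values of $i$ against $v_{-i}$ reach the same leaf.

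        Now take a protocol of either kind and a state with at least two active bidders. By Lemma~\ref{lem:safe}, it suffices to find a safe bidder. If the whole box reaches one leaf, only one bidder can win in it, and any other active bidder is safe. Otherwise, consider the first node that splits the box. It questions an active bidder $i$, with level $a$, and separates $a$ from some $a' > a$. Suppose that $i$ is not safe, so he wins at some $(a, v_{-i})$ in the box.

        In an ex-post protocol, $(a', v_{-i})$ would reach the same leaf, which is impossible. In an obviously strategyproof protocol, the value $a'$ must get utility at least $a'-a$ against all values of the others in the box. So the threshold of $i$ is at most $a$ throughout the box. Then $i$ wins everywhere in it, and any other active bidder is safe.
    \end{proof}

    Mixing $F$ with a small multiple of the uniform distribution changes all revenues by a uniformly small amount. So $\alpha$ and $\alpha_{\mathrm{det}}$ are unchanged if we require full support.

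    \begin{corollary}
        [Two Active Bidders]
    \label{cor:pair}
        Fix any mechanism and any state in which exactly two bidders $i, j$ are active. A randomized clock auction collects at least $p_i(v) + p_j(v)$ in expectation at every $v$ in the box.\footnote{The rounding is from~\cite{DFK11}, and the crossing argument is the non-crossing property of~\cite{PP11}. Personal levels are essential here. The word ``ascending'' has a different meaning in~\cite{PP11}.}
    \end{corollary}
    \begin{proof}
        Draw $\xi$ uniformly from $(0,1)$. Let $i$ win when $x_i(v) > \xi$, and let $j$ win when $x_j(v) > 1-\xi$. For each $\xi$ this is a deterministic mechanism, and its payments average to $p_i$ and $p_j$. Every other bidder is safe whenever he is active. If $i$ and $j$ are active at levels $a$ and $b$ and neither is safe, then $i$ wins at some $(a, b')$ and $j$ wins at some $(a', b)$, with $a' \ge a$ and $b' \ge b$. When no one else is active, the other values agree at these two profiles, so both bidders win at $(a', b')$. This is impossible, and Lemma~\ref{lem:safe} applies.
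    \end{proof}

\section{Crowds}
\label{sec:crowds}

    We will show that a crowd of bidders with nearly equal values can act as one buyer who holds a secret. A sealed-bid mechanism can read the secret and still sell to the crowd. A clock auction can do only one of the two.

    A \emph{reserve market} consists of a price $w > 0$ and a joint distribution of a profile $v$ and a \emph{secret} $s \in \mathbb{Z}_q$. The auctioneer runs a clock auction on the bidders and has two extra moves. She may sell to a reserve buyer at price $w$, or she may dismiss him for good and learn $s$. Let $\RES$ be her highest expected revenue. We compare it with
    \begin{align*}
        B := \max \E\left[\sum_i p^s_i(v) + w\left(1-\sum_i x^s_i(v)\right)\right],
    \end{align*}
    where the maximum is over families $(x^s)_{s \in \mathbb{Z}_q}$ of mechanisms. Let $B_{\mathrm{det}}$ be the same maximum over deterministic mechanisms.

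    \subsection{Hiding via Matching}

        A matching in the cube $\{0,1\}^m$ is a set of disjoint edges. For a vertex $c$ covered by the matching, let $D(c)$ be the coordinate in which the two endpoints of its edge differ. This coordinate will name the member of the crowd who may buy.

        \begin{lemma}
            [Hidden Direction]
        \label{lem:matching}
            For every $\delta > 0$ and all large $m$, there is a non-empty matching in $\{0,1\}^m$ with the following property. Let $c$ be a uniformly random covered vertex. Any decision tree that reads $m-1$ distinct coordinates of $c$ leaves $D(c)$ unread with probability at most $\delta$.
        \end{lemma}
        \begin{proof}
            Mark each edge independently with probability $1/m$. Let $\mathcal{M}$ consist of the marked edges that meet no other marked edge. Then
            \begin{align*}
                \E|\mathcal{M}| = 2^{m-1}(1-1/m)^{2m-2} \ge 2^{m-1}e^{-2}.
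            \end{align*}
            Since $|\mathcal{M}| \le 2^{m-1}$, we have $|\mathcal{M}| \ge 2^{m-2}e^{-2}$ with probability at least $e^{-2}/2$.

            Let $t := \lceil 3\log_2 m \rceil$. A subcube of dimension $t$ contains $\mu := t2^{t-1}/m \ge m^2$ marked edges in expectation. By the Chernoff bound, it contains more than $2\mu$ with probability at most $e^{-m^2/3}$. There are at most $3^m$ subcubes. So for large $m$ we can fix a marking in which $|\mathcal{M}| \ge 2^{m-2}e^{-2}$ and no subcube of dimension $t$ contains more than $2\mu$ marked edges.

            The first $m-t$ reads of a decision tree partition the cube into $2^{m-t}$ subcubes of dimension $t$. If $D(c)$ is left unread, the edge of $c$ lies inside one of them. The fraction of such edges in $\mathcal{M}$ is at most $2^{m-t} \cdot 2\mu/|\mathcal{M}| \le 4e^2t/m$, which tends to $0$.
        \end{proof}

    \subsection{Hiding via Secret Sharing}

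        We now split the secret additively among all members of the crowd except the one named by the matching.\footnote{Dobzinski and Uziely~\cite{DU18} also store additive shares in small perturbations of the values. In their construction the bidder who holds no share is publicly known.}

        \begin{proposition}
            [Replacing the Reserve Buyer]
        \label{prop:crowd}
            For every reserve market and every $\epsilon > 0$, there is a prior $F'$ on its bidders and $m$ further bidders such that
            \begin{align*}
                \OPT(F') \ge B, \qquad \DET(F') \ge B_{\mathrm{det}}, \qquad \CLK(F') \le \RES + 2\epsilon.
            \end{align*}
            The further bidders have values in $[w, w+\epsilon]$, and $m$ can be taken arbitrarily large.
        \end{proposition}
        \begin{proof}
            Let $\bar{v}$ be an upper bound on $w+\epsilon$ and on all values. Set $\delta := \epsilon/(2\bar{v})$, take $m$ and a matching from Lemma~\ref{lem:matching}, and take an integer $N \ge m/\delta$.

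            \emph{The prior.} We call the $m$ further bidders \emph{members}. Member $h$ has a code $(\ell_h, c_h, d_h) \in \{0, \dots, N\} \times \{0,1\} \times \mathbb{Z}_q$, made of a block, a bit and a share. His value lies in $[w, w+\epsilon]$ and is strictly increasing in his code under the lexicographic order. Draw the following independently: the pair $(v,s)$ from the reserve market, a uniformly random covered vertex $c$, and each $\ell_h$ uniformly from $\{1, \dots, N\}$. Write $D := D(c)$. Then draw $d \in \mathbb{Z}_q^m$ uniformly subject to
            \begin{align}
            \label{eqn:shares}
                \sum_{h \ne D} d_h = s.
            \end{align}

            \emph{A sealed-bid mechanism.} Fix a family $(x^s)$. If the reported bits form an uncovered vertex, allocate nothing. Otherwise compute $D$, compute $s$ from~\eqref{eqn:shares}, run $x^s$ on the original bidders, and give the remaining probability to member $D$.

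            The allocation of member $h$ does not depend on his own code. Indeed, he is $D$ exactly when the edge $\{(0,c_{-h}), (1,c_{-h})\}$ is in the matching, and his share is then unused. So we have defined a mechanism on all profiles, and a member pays at least $w$ times his allocation. This proves the first two inequalities.

            \emph{Exposure.} Fix an optimal ex-post clock auction for $F'$. Say that member $h$ is \emph{exposed} once the elimination rule moves his level into his own block $\ell_h$. No member is exposed at the start. Until he is exposed, he stays whenever he is raised. Hence at least $m-1$ members are eventually exposed. Moreover, the run up to the $r$th exposure is determined by $v$, by $\ell$, and by the bits and shares of the first $r-1$ exposed members. A member who is never exposed is counted as the $m$th in this order.

            We may therefore draw the shares as they are needed. Let $\eta_1, \dots, \eta_m$ be independent and uniform in $\mathbb{Z}_q$, and independent of $(v,s,\ell,c)$. Give the $r$th member in the order the share $\eta_r$, unless he is the last member other than $D$. In that case solve~\eqref{eqn:shares} for his share. Each solution of~\eqref{eqn:shares} arises with probability $q^{-(m-1)}$, as required.

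            \emph{Two unlikely events.} Let $E_1$ be the event that $D$ is not among the first $m-1$ exposed members. The first $m-2$ always receive $\eta_1, \dots, \eta_{m-2}$. So, given $(v, \ell, \eta)$, the first $m-1$ are chosen by a decision tree that reads their bits one at a time. Since $c$ is independent of $(v, \ell, \eta)$, Lemma~\ref{lem:matching} gives $\Pr(E_1) \le \delta$.

            Let $E_2$ be the event that the survivor is an exposed member. The level at which $h$ would survive is determined by the values of the other bidders, and $\ell_h$ is independent of them. So that level lies in block $\ell_h$ with probability at most $1/N$. Hence $\Pr(E_2) \le m/N \le \delta$.

            \emph{Simulation.} In the reserve market, the auctioneer draws $\ell$, $c$ and $\eta$ herself. She runs the fixed auction, raising the original bidders and simulating the members, and she gives up if $E_1$ or $E_2$ occurs. Outside $E_1$, the first $m-1$ exposed members have shares $\eta_1, \dots, \eta_{m-1}$, so she does not need $s$ before an $m$th exposure. If one occurs, she dismisses the reserve buyer and computes the last share from $s$.

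            If the survivor is an original bidder, she makes the same offer as the fixed auction. If the survivor is an unexposed member, the reserve buyer has not been dismissed. She sells to him at $w$, while the fixed auction earns at most $w+\epsilon$. Thus $\RES \ge \CLK(F') - \epsilon - 2\delta\bar{v} = \CLK(F') - 2\epsilon$.
        \end{proof}

    \begin{corollary}
    \label{cor:reserve}
        Every reserve market satisfies $\RES \ge \alpha B$ and $\RES \ge \alpha_{\mathrm{det}} B_{\mathrm{det}}$.
    \end{corollary}
    \begin{proof}
        Apply the definitions of $\alpha$ and $\alpha_{\mathrm{det}}$ to $F'$, and let $\epsilon \to 0$.
    \end{proof}

\section{Competitive Ratio}

    Corollary~\ref{cor:reserve} can be used in two directions. A reserve market with low revenue bounds $\alpha$ from above. In the other direction, any of the last $k$ bidders can play the reserve buyer, with his own value as the secret. This gives our main theorem.

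    \begin{theorem}
        [Optimality of the Lookahead Clock]
    \label{thm:lookahead}
        For every $k \ge 2$ and every prior $F$,
        \begin{align*}
            \CLK_k(F) \ge \left(1-\frac{1}{k}\right)\alpha \cdot \OPT(F)
            \qquad\text{and}\qquad
            \CLK_k(F) \ge \left(1-\frac{1}{k}\right)\alpha_{\mathrm{det}} \cdot \DET(F).
        \end{align*}
        The auction is deterministic and uses $F$ only through the posterior of the last $k$ bidders. For fixed $k$, given that posterior, it takes a number of arithmetic operations polynomial in $n$ and $\max_i |V_i|$.
    \end{theorem}
    \begin{proof}
        If $n \le k$, then $\CLK_k = \CLK$ and the inequalities are immediate. Let $n > k$, and let $(x,p)$ attain $\OPT(F)$. Condition on the state at which the English rule stops. Let $K$ be the set of active bidders, let $F_K$ be the posterior on the box, and let $w = v_{(k+1)}$ be the highest value among the exited bidders. Every level in $K$ is at least $w$.

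        For $j \in K$, form the reserve market with bidders $K \setminus \{j\}$, secret $v_j$ and price $w$. Write $\RES_j$ and $B_j$ for its two revenues. A clock auction on $K$ can imitate any strategy in this market. To sell to the reserve buyer, it sells to $j$ at his level. To dismiss the reserve buyer, it raises $j$ until he exits. Thus $\CLK(F_K) \ge \RES_j$.

        For each value of the secret, $x$ restricts to a mechanism on $K \setminus \{j\}$. Removing the values below the levels can only increase the payments~\eqref{eqn:pay}. The exited bidders together pay at most $w\sum_{i \notin K} x_i \le w(1-\sum_{i \in K \setminus \{j\}} x_i)$. Hence $B_j \ge \E_{F_K}[\sum_{i \ne j} p_i(v)]$, where the sum includes the exited bidders. By Corollary~\ref{cor:reserve},
        \begin{align*}
            \CLK(F_K)
            \ge \frac{\alpha}{k}\sum_{j \in K} B_j
            \ge \alpha\, \E_{F_K}\left[\sum_i p_i(v) - \frac{1}{k}\sum_{j \in K} p_j(v)\right]
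            \ge \left(1-\frac{1}{k}\right)\alpha\, \E_{F_K}\left[\sum_i p_i(v)\right].
        \end{align*}
        Averaging over the state proves the first inequality. A deterministic mechanism has deterministic restrictions, so the same argument proves the second.

        The last $k$ bidders have at most $(2\max_i |V_i|)^k$ states, and backward induction finds the best clock auction. A sale is worth the level of the buyer times the probability of the box. A raise is worth the sum of the values of the states to which it can lead.
    \end{proof}

    Next, we bound the constants. For $k \ge 2$, let $\beta_k := e^{-(1-1/k)}$. Let $\mathcal{F}_k$ be the class of \emph{$k$-thick} priors: those with $n > k$ and $v_{(3)} \le (1+1/k)v_{(k+1)}$ almost surely. The two highest values are unrestricted.

    \begin{theorem}
        [Bounds on the Ratio]
    \label{thm:bounds}
        We have
        \begin{align*}
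            \frac{\sqrt{e}}{\sqrt{e}+1} \le \alpha \le \alpha_{\mathrm{det}} \le \frac{e}{e+1}.
        \end{align*}
        Moreover, for every $k \ge 2$,
        \begin{align*}
            \frac{1-1/k}{1+\beta_k}
            \le \inf_{F \in \mathcal{F}_k} \frac{\CLK_k(F)}{\OPT(F)}
            \le \inf_{F \in \mathcal{F}_k} \frac{\CLK(F)}{\DET(F)}
            \le \frac{e}{e+1},
        \end{align*}
        so both infima tend to $e/(e+1)$ as $k \to \infty$.\footnote{The reserve market in the upper bound is a reparametrization of the truncated equal-revenue family of~\cite{DU18}. The lower bounds carry the fixed-price and pivot auctions of~\cite{DFK11}, and the constants of~\cite{CHLW11}, over to clock auctions. In particular, $\sqrt{e}/(\sqrt{e}+1)$ is the known guarantee of the $2$-lookahead auction.}
    \end{theorem}
    \begin{proof}
        \emph{Upper bounds.} Fix an integer $L \ge 2$, and let $\rho := 1-1/L$. Define
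        \begin{align*}
            W_i := \frac{\rho^i}{1-\rho^L} \quad (0 \le i \le L),
            \qquad
            a_i := \frac{W_i}{W_i - W_L} \quad (0 \le i < L).
        \end{align*}
        Then $W_0 - W_L = 1$ and $1 < a_0 < \dots < a_{L-1}$. Let $\omega_s := W_s - W_{s+1}$ for $s < L-1$, and let $\omega_{L-1} := W_{L-1}$. Thus $\sum_{s \ge i} \omega_s = W_i$.

        Consider a reserve market with $w = 1$, secrets $0, \dots, L-1$, and one bidder with values $a_0, \dots, a_{L-1}$. The probability that the secret is $s$ and the value is at least $a_i$ is $\omega_s/a_i$ if $i \le s$, and $0$ otherwise. The total probability is $W_0/a_0 = 1$.

        An auctioneer who never sells to the bidder earns at most $1$. Any other strategy raises him to some $a_i$ before its first move of another kind. He exits on the way with probability $1 - W_i/a_i$, and the revenue is then at most $1$. If he reaches $a_i$, a sale to him contributes $W_i$ to the expected revenue, and a sale to the reserve buyer contributes less. A dismissal contributes at most $\sum_{s \ge i}\omega_s = W_i$, since no price collects more than $\omega_s$ on the secret $s$. Therefore
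        \begin{align*}
            \RES \le \max_i\left(1 - \frac{W_i}{a_i} + W_i\right) = 1 + W_L = W_0.
        \end{align*}

        An auctioneer who knows $s$ can offer the price $a_s$. This collects $\sum_s \omega_s = W_0$ from the bidder, and he refuses with probability
        \begin{align*}
            1 - \sum_s \frac{\omega_s}{a_s}
            = 1 - W_0 + W_L\sum_s \frac{\omega_s}{W_s}
            = -W_L + W_L\left(\frac{L-1}{L} + 1\right)
            = \rho W_L.
        \end{align*}
        So $B_{\mathrm{det}} \ge W_0(1+\rho^{L+1})$, and $\rho^{L+1} \to 1/e$ as $L \to \infty$. The prior given by Proposition~\ref{prop:crowd} is $k$-thick once $m > k$ and $\epsilon \le 1/k$. Letting $\epsilon \to 0$ and then $L \to \infty$ proves both upper bounds.

        \emph{Lower bounds.} For $n > k \ge 2$, we claim that
        \begin{align}
        \label{eqn:thick}
            (1+\beta_k)\CLK_k(F) \ge \OPT(F) - \E\left[v_{(3)} - v_{(k+1)}\right].
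        \end{align}
        Let $(x,p)$ be optimal. Fix $v$, let $w := v_{(k+1)}$, and let $S := \{i : v_i > v_{(3)}\}$. We describe two ways to continue once $k$ bidders are left.

        The first follows the English rule until two bidders are active, and then applies Corollary~\ref{cor:pair}. No active bidder in $S$ exits before that point. So its revenue satisfies $R_1 \ge \sum_{i \in S} p_i$.

        The second picks a uniformly random active bidder as the \emph{pivot}. It draws $U$ with density $\frac{k}{(k-1)(1-u)}$ on $(0, 1-\beta_k)$, which integrates to $1$, and raises every other active bidder to $w/U$. If they all exit, it sells to the pivot. Otherwise, with probability $U$ it sells to one of them who is still active, and with probability $1-U$ it runs the first continuation on the active bidders.

        For each pivot and each $U$, the two direct sales collect at least $w$ in expectation. A bidder $i \in S$ reaches the step that uses Corollary~\ref{cor:pair} with probability at least
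        \begin{align*}
            \frac{k-1}{k}\E\left[(1-U)\mathbf{1}_{U \ge w/v_i}\right] \ge 1 - \beta_k - \frac{w}{v_i}.
        \end{align*}
        Let $R_2$ be the revenue of the second continuation. Using $p_i \le v_i x_i$, we get
        \begin{align*}
            \beta_k R_1 + R_2
            \ge w + \sum_{i \in S}(p_i - w x_i)
            \ge \sum_{i \in S} p_i + w\sum_{i \notin S} x_i
            \ge \sum_i p_i - \left(v_{(3)} - w\right).
        \end{align*}
        Each continuation earns at most $\CLK_k(F)$ in expectation, so~\eqref{eqn:thick} follows.

        The case $k = 2$ gives the lower bound on $\alpha$ for $n > 2$. For $n \le 2$ we have $\CLK = \OPT$, by monopoly pricing or Corollary~\ref{cor:pair}. For a $k$-thick prior, the last term in~\eqref{eqn:thick} is at most $\E[v_{(2)}]/k \le \OPT(F)/k$. This gives the remaining lower bound.
    \end{proof}

\section{Prior-Free Clock}

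    The auction of~\cite{Sor26b} consults the prior only when it prices the survivor. We show that this feature is compatible with a guarantee above $1/2$ under any correlation.

    Let $\lambda(\theta) := \theta - \theta^2/3$. The \emph{handicap rule} follows the English rule until two bidders, the \emph{finalists}, are left. With probability $1/4$ it continues with the English rule. Otherwise it picks a uniformly random finalist as the favorite, and draws $Y \in (0,1)$ with distribution function $\frac{3}{2}\lambda$. It then raises the favorite whenever his level is below $Y$ times the other level, and it raises the other finalist at all other times.

    The favorite survives exactly when his value is at least $Y$ times the other value. Order the finalists by (value, index), and let $\theta \le 1$ be the ratio of their values. Then the lower finalist survives with probability $\frac{9}{16}\lambda(\theta)$.

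    The analysis rests on one inequality. Let $\kappa := 4/9$, and for $\theta, r \in [0,1]$ define
    \begin{align*}
        \gamma(\theta, r) := \max\left\{1 - \lambda(\theta) + \kappa r(1-r)\theta,\ r - \kappa r^2\theta\right\}.
    \end{align*}

    \begin{lemma}
    \label{lem:poly}
        For all $\theta, r \in [0,1]$,
        \begin{align*}
            \Phi := \lambda(\theta) + \kappa r(1-r) + \int_\theta^1 \gamma(u,r)\,du - \kappa r^2\theta^2 \le \frac{7}{9}.
        \end{align*}
    \end{lemma}
    \begin{proof}
        The first term of $\gamma(u,r)$ minus the second is $1 - r - u + u^2/3 + \kappa r u$. This is convex in $u$. It is non-increasing on $[0,1]$ if $r \le 3/4$, and it is negative at $u = 1$ if $r > 3/5$. So, for some $\tau \in [0, 1-\theta]$, the integrand is the first term on $(\theta, 1-\tau)$ and the second on $(1-\tau, 1)$. Writing $r = 1/2 + \xi$ and integrating gives
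        \begin{align*}
            18\left(\frac{7}{9} - \Phi\right) = Q + 2\theta^2\left(\theta + 4\xi + 2\xi^2\right),
            \qquad
            Q := 12\xi^2 - 2\xi\left(5\tau + 2\tau^2\right) + \tau + \tau^2 + 2\tau^3.
        \end{align*}
        If $\xi \le 0$, this is at least $12\xi^2 + 8\xi\theta^2 + 2\theta^3 \ge 2\theta^3 - \frac{4}{3}\theta^4 \ge 0$.

        If $0 < \xi \le 1/2$, it suffices to show that $Q \ge 0$. Over all real $\xi$, the minimum of $Q$ is attained at $\xi = (5\tau + 2\tau^2)/12$ and equals $\frac{\tau}{12}(12 - 13\tau + 4\tau^2(1-\tau))$. This is non-negative for $\tau \le 12/13$. For larger $\tau$ the minimizer exceeds $1/2$. Then $Q$ is at least its value at $\xi = 1/2$, which is $(1-\tau)^2(3+2\tau)$.
    \end{proof}

    \begin{theorem}
        [Guarantee of the Handicap Rule]
    \label{thm:priorfree}
        For every $n \ge 2$ and every prior $F$, the handicap rule followed by the monopoly price earns at least $\frac{9}{16}\OPT(F)$.
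    \end{theorem}
    \begin{proof}
        Let $(x,p)$ be optimal. The auctioneer sees her own coin flips, and the monopoly price is optimal given what she sees. So it suffices to exhibit one randomized pricing rule that collects at least $\frac{9}{16}\sum_i p_i(v)$ at every $v$.

        \emph{Baseline payments.} Fix $i$ and $v_{-i}$. Let $b \ge w$ be the two highest values in $v_{-i}$. Call a real number $a > 0$ \emph{high}, \emph{low} or \emph{out} according as $(a,i)$ ranks below none, exactly one, or at least two of the other bidders. If $n = 2$, let $w$ be a fixed positive number below all values, and call $a < w$ out. Define
        \begin{align*}
            \left(y_i(a),\ g_i(a)\right) :=
            \begin{cases}
                (0,\ 0) & \text{if $a$ is out,}\\
                \left(\lambda(a/b),\ \kappa w^2/b\right) & \text{if $a$ is low,}\\
                \left(\frac{16}{9} - \lambda(b/a),\ b\,\gamma(b/a, w/b)\right) & \text{if $a$ is high.}
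            \end{cases}
        \end{align*}
        With value $a \in V_i$, bidder $i$ survives with probability $\frac{9}{16}y_i(a)$. The function $y_i$ is non-decreasing. So is $g_i$, because $\gamma(\theta,r)$ is non-increasing in $\theta$ and is at least $r - \kappa r^2 \ge \kappa r^2$. Let
        \begin{align*}
            I_i(a) := \int_0^a \frac{g_i(u)}{u^2}\,du,
            \qquad
            z_i(a) := \frac{g_i(a)}{a} + I_i(a).
        \end{align*}
        Then $z_i$ is non-decreasing, and $\int_0^a z_i = aI_i(a)$.

        \emph{Two inequalities.} Let $i$ and $j$ be the finalists, in either order, with any real values at least $w$. Evaluating each function at its bidder's value, we claim that
        \begin{align}
        \label{eqn:cert}
            w \le g_i + g_j \le \min(v_i, v_j)
            \qquad\text{and}\qquad
            y_i - I_i \ge 1 - \frac{g_j}{v_i}.
        \end{align}
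        Scale so that the low value is $1$, the high value is $1/\theta$, and $w = r$. Then $g_i + g_j = \max\{1 - \lambda(\theta) + \kappa r\theta,\ r\}$. This lies in $[r,1]$ because $\lambda(\theta) \ge 2\theta/3$.

        If $i$ is low, then $I_i = \kappa r(1-r)\theta$ and $g_j = \gamma(\theta,r)$. The second inequality then follows from the definition of $\gamma$. If $i$ is high, then $I_i = \kappa r(1-r) + \int_\theta^1 \gamma(u,r)\,du$ and $g_j/v_i = \kappa r^2\theta^2$. The second inequality is then Lemma~\ref{lem:poly}. This proves~\eqref{eqn:cert}. It also gives $y_i - I_i \ge g_i/v_i$, so $z_i \le y_i$ everywhere.

        \emph{Pricing.} Draw the threshold $t_i$ of the optimal mechanism at $v_{-i}$. Let $\psi(a) := z_i(a)$ for $a < t_i$, and $\psi(a) := y_i(a)$ for $a \ge t_i$. Then $\psi$ is non-decreasing and $\psi \le y_i$.

        Consider the level at which $i$ would survive, taken to be $\infty$ if he cannot survive. It depends only on $v_{-i}$ and the coin flips, and its distribution function on $V_i$ is $\frac{9}{16}y_i$. By monotone coupling, the auctioneer can draw a price in $V_i \cup \{\infty\}$ that is never below this level and has distribution function $\frac{9}{16}\psi$ on $V_i$. Given $t_i$, the expected payment of $i$ is then at least $\frac{9}{16}\pi_i$, where
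        \begin{align*}
            \pi_i := v_i\psi(v_i) - \int_0^{v_i}\psi.
        \end{align*}
        Let $i$ and $j$ be the finalists. If $v_i < t_i$, then $\pi_i = g_i$. If $v_i \ge t_i$, then~\eqref{eqn:cert} gives
        \begin{align*}
            \pi_i \ge t_i\left(y_i(v_i) - I_i(t_i)\right) \ge t_i\left(1 - \frac{g_j}{v_i}\right) \ge t_i - g_j.
        \end{align*}
        Hence $\E[\pi_i] \ge (1-x_i)g_i + p_i - x_i g_j$. Adding the same bound for $j$,
        \begin{align*}
            \E[\pi_i + \pi_j] \ge p_i + p_j + (1 - x_i - x_j)(g_i + g_j) \ge p_i + p_j + (1 - x_i - x_j)w.
        \end{align*}
        Every other bidder has value at most $w$, so the right side is at least $\sum_h p_h(v)$.
    \end{proof}

    In summary, one monopoly price after a prior-free clock guarantees $9/16 = 0.5625$ of the optimal revenue. The lookahead clock approaches the best guarantee $\alpha$ of any ex-post protocol, and
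    \begin{align*}
        0.622459 \approx \frac{\sqrt{e}}{\sqrt{e}+1} \le \alpha \le \frac{e}{e+1} \approx 0.731059.
    \end{align*}
    The upper end is the exact limit for thick markets. The value of $\alpha$ for general priors remains open.

\end{document}
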